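# On the Countability of Junctions for Regular Extremals of Analytic Optimal Control Problems with Unqualified State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Work on higher index state constraints commonly assumes that the trajectory enters and leaves the boundary finitely often, and that the constraints satisfy a rank condition. We prove a structure theorem that needs neither assumption. Let the data be analytic and the extremal be regular, meaning that the maximum condition locally determines the control as a Lipschitz function of time, state and multipliers. Then, outside a compact countable set of times, the control is analytic and the set of active constraints is locally constant. In state dimension $n$, the $2n$-th derived set of the exceptional set is finite. Nothing is assumed about the number, the indices or the gradients of the constraints.

For control-affine problems with a convex control set, no mixed constraints and a running cost strongly convex in the control, the theorem covers every normal extremal. For almost every level of the state constraints, it covers every strong local minimizer. Examples show that Cantor contact sets occur without normality, and that junction sets of normal minimizers can have box dimension arbitrarily close to one.

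**Keywords:** optimal control; maximum principle; higher index state constraints; junction times; chattering; subanalytic sets.

## 1 Introduction

We study the following optimal control problem, which has several state constraints and may also have mixed constraints.

$$
\begin{array}{llll}
(P) & \text{Minimize} & g(x(1))+\int_0^1 L(t,x(t),u(t))\,dt & \\
& \text{subject to} & \dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[0,1]\\
& & x(0)=x_0 & \\
& & u(t)\in\Omega,\quad c(t,x(t),u(t))\le 0 & \text{a.e. } t\in[0,1]\\
& & h(t,x(t))\le 0 & \forall t\in[0,1].
\end{array}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $c=(c_1,\dots,c_r)$ and $h=(h_1,\dots,h_N)$. We allow $r=0$, and an equality constraint counts as two inequalities. Controls are bounded and measurable. A pair $(x,u)$ satisfying the constraints is an *admissible process*. It is a *strong local minimizer* if no admissible process with a uniformly close trajectory has lower cost.

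Two hypotheses are in force throughout.

**H1** The functions $g,L,f,c,h$ are real analytic.

**H2** The set $\Omega$ is closed and subanalytic (for instance, given by finitely many analytic inequalities).

A third is used only where stated.

**H3** The set $\Omega$ is convex, $f$ is affine in $u$, each $c_j$ is convex in $u$, and $L_{uu}\ge\kappa I$ for some $\kappa>0$.

For $\lambda\ge0$ put
$$\mathcal H(t,x,q,\eta,u)=q\cdot f(t,x,u)-\lambda L(t,x,u)-\eta\cdot c(t,x,u).$$
An *extremal* is an admissible process $(\bar x,\bar u)$ together with a number $\lambda\ge0$, an absolutely continuous function $p$, finite nonnegative measures $\mu_i$ and a bounded measurable function $\eta\ge0$, such that

$$-\dot p(t)=\mathcal H_x(t,\bar x(t),q(t),\eta(t),\bar u(t))\quad\text{a.e.},\tag{1}$$

$$\operatorname{supp}\mu_i\subset\{t:h_i(t,\bar x(t))=0\},\qquad \eta(t)\cdot c(t,\bar x(t),\bar u(t))=0\quad\text{a.e.},\tag{2}$$

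$$\bar u(t)\text{ maximizes }\mathcal H(t,\bar x(t),q(t),\eta(t),\cdot)\text{ over }\Omega\quad\text{a.e.}\tag{3}$$

In these conditions
$$q(t)=p(t)+\sum_i\int_{[0,t)}\nabla h_i(s,\bar x(s))\,\mu_i(ds),$$
with the integral taken over $[0,1]$ when $t=1$, and $\nabla$ is the gradient in $x$. The extremal is *normal* if $\lambda>0$.

For $r=0$ and compact $\Omega$, the Maximum Principle (MP) [Vin00, Theorem 9.3.1] states that every strong local minimizer is an extremal with
$$(\lambda,p,\mu)\ne0,\qquad -q(1)=\lambda\nabla g(\bar x(1)).\tag{4}$$
If the initial state may vary in a closed set $C_0$, at a $C^1$ cost $g_0$, then also $p(0)\in\lambda\nabla g_0(\bar x(0))+N_{C_0}(\bar x(0))$, where $N_{C_0}$ is the limiting normal cone.

Lopes and Fontes [LF08] study the degeneracy of the MP for higher index constraints. They assume that the minimizer does not enter and leave the boundary infinitely often near the initial time (their Assumption 1). We ask how badly this assumption can fail. For the regular extremals of Definition 2.3, we show that it can fail only at countably many times, with a bounded depth of accumulation. No qualification of the constraints is needed.

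## 2 Preliminaries

**Definition 2.1** *A time $t\in(0,1)$ is ordinary for $(\bar x,\bar u)$ if it has a neighbourhood on which $\bar u$ agrees a.e. with an analytic function, and on which each $h_i$ and each $c_j$, evaluated along the process, is either identically zero or strictly negative. The junction set $\Sigma$ consists of all other times in $[0,1]$.*

The set $\Sigma$ is compact and contains the boundary of every *contact set* $\{t:h_i(t,\bar x(t))=0\}$.

**Definition 2.2** *Put $\Sigma^{(0)}=\Sigma$, and let $\Sigma^{(j+1)}$ be the set of accumulation points of $\Sigma^{(j)}$.*

If some $\Sigma^{(j)}$ is finite, then $\Sigma$ is a finite union of discrete sets, and hence countable.

We write $z=(t,x,q)\in\mathbb R^{1+2n}$. Along an extremal, $z(t)=(t,\bar x(t),q(t))$ has one-sided limits, and they form the compact set
$$\Gamma=\{z(t+):0\le t<1\}\cup\{z(t-):0<t\le1\}.$$

**Definition 2.3** *Fix $\lambda\ge0$ and $K>0$. An open set $W\subset\mathbb R^{1+2n}$ is regular if, for every $(z,\eta)\in W\times[0,K]^r$, the function $\mathcal H(z,\eta,\cdot)$ has exactly one maximizer $U(z,\eta)$ on $\Omega$, and $U$ is locally Lipschitz. An extremal is regular if $\Gamma\subset W$ and $\eta(t)\in[0,K]^r$ a.e., for some such $K$ and $W$.*

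**Remark 2.4** *Under H3, every normal extremal is regular, with $W=\mathbb R^{1+2n}$. Indeed $\mathcal H$ is then strongly concave in $u$, and the maximizers $U,U'$ at $(z,\eta),(z',\eta')$ satisfy $\lambda\kappa|U-U'|\le|\mathcal H_u(z,\eta,U)-\mathcal H_u(z',\eta',U)|$.*

We call a set or a map *definable* if it, or its graph, is globally subanalytic. This class contains the semialgebraic sets, the bounded subanalytic sets and the restrictions of analytic functions to compact balls. We use the following facts [DM96].

**D1** The class is closed under Boolean operations, products and projections. In particular, the tangent bundle of a definable manifold is definable. A definable set has finitely many connected components, and they are definable.

**D2** A definable multifunction with nonempty values has a definable selection.

**D3** Let $A$ be definable of dimension $d$, and let finitely many definable maps on $A$ be given. There is a relatively closed definable set $A'\subset A$, of dimension less than $d$, such that $A\setminus A'$ is an embedded analytic $d$-manifold on which these maps are analytic.

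## 3 Junctions in Optimal Control

The classical junction conditions [JLS71] describe isolated junctions; see the survey [HSV95]. Finiteness of the junction set is assumed in the no-gap second order conditions and the shooting analysis of [BH09], and in recent numerical methods [TM26]. The MP for higher order constraints is developed in [KP23].

Finiteness can fail for very simple data. Robbins [Rob80] found a third order constraint whose contact times accumulate geometrically; see also [DiM89]. Such chattering has recently been studied for time-optimal chains of integrators [WHL24, KZCA26].

There are positive results in other settings. Geodesics around one analytic obstacle in Euclidean space have locally finitely many junctions [AB91]. For analytic single-input problems without state constraints, Sussmann [Sus86] obtains optimal controls that are analytic on an open dense set, a conclusion that does not exclude Cantor sets. Boarotto and Sigalotti [BS19] prove countability, with a bounded depth of accumulation, for time-optimal extremals of generic single-input systems without state constraints.

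We know of no result that limits the junction set of a general nonlinear problem with higher index constraints when the rank condition below fails.

Our proof borrows several ideas. Subanalytic stratifications were brought into control theory by Brunovský [Bru78] and Sussmann [Sus79]. Bounding the depth of accumulation by a dimension count follows [BS19]. Lemma 5.1 is a local version of the monotonicity of convex Hamiltonian systems [Roc70], and the use of almost every constraint level is the calmness argument of [Cla83].

The main new steps are Lemmas 5.3 and 5.4. They show that a stratum which an extremal revisits arbitrarily soon is filled with analytic extremals, and that the given process must then follow one of them.

## 4 State Constraints without Rank Conditions

### 4.1 Index and rank conditions

Put $h_i^{(0)}=h_i$. As long as $h_i^{(j)}$ is independent of $u$, put $h_i^{(j+1)}=\partial_th_i^{(j)}+\nabla h_i^{(j)}\cdot f$. We say that $h_i$ has *index* $k_i$ if $h_i^{(k_i+1)}$ is the first of these functions to depend on $u$. This is the numbering used in the constraint qualifications of [LF08]. For a constraint of finite index, set
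$$\beta_i=\partial_uh_i^{(k_i+1)}.$$

The usual rank condition asks that the vectors $\beta_i$ of the active constraints be linearly independent [BH09]. It allows the boundary control and the multipliers to be found by differentiating the constraints. It fails in elementary models.

**Example 4.1** *A point mass $\ddot y=u\in\mathbb R^3$ in the pyramid $\pm y_1\le y_3$, $\pm y_2\le y_3$ has four active constraints at the vertex and only three controls.*

*For the vehicle $\dot y_1=u_1\cos\theta$, $\dot y_2=u_1\sin\theta$, $\dot\theta=u_2$ and the wall $y_2\le0$, we have $\beta=(\sin\theta,0)$. This vector vanishes whenever the vehicle is parallel to the wall.*

In one result we use the following weaker condition, for $f$ affine in $u$. It is the qualification $CQ^*$ of [LF08], written for several constraints and imposed at all contact times.

$CQ^+$ All indices are finite, and for each $t\in[0,1]$ there is $v\in\mathbb R^m$ such that $\beta_i(t,\bar x(t))\cdot v<0$ whenever $h_i(t,\bar x(t))=0$.

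### 4.2 Main Results

**Theorem 4.2** *Assume H1 and H2.*

*(a) For every regular extremal, $\Sigma^{(2n)}$ is finite. In particular, $\Sigma$ is countable, and each contact set is a countable union of intervals and points.*

*(b) Fix $\lambda$, $K$, a regular set $W$ and a compact set $Q_0\subset W$. There are finitely many analytic manifolds $M\subset W$, each with an analytic vector field $Z_M$ and an analytic map $U_M:M\to\Omega$, that have the following property. For every extremal with this $\lambda$, with $\Gamma\subset Q_0$ and with $\eta\in[0,K]^r$, there is a compact set $\Sigma_*\supset\Sigma$ such that $\Sigma_*^{(2n)}$ is finite and, near each time outside $\Sigma_*$,*
$$\bar x(t)=\hat x(t),\qquad \bar u(t)=U_M(\hat z(t))\quad\text{a.e.}\tag{5}$$
*for some integral curve $\hat z(t)=(t,\hat x(t),\hat q(t))$ of some $Z_M$.*

Thus Assumption 1 of [LF08] holds from every starting time $t<1$ outside the countable set $\Sigma^{(1)}$. Part (b) supplies the equations of the boundary arcs even when the rank condition fails. Neither part uses the endpoint conditions.

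The next result has no hypothesis on multipliers. For $\alpha\in\mathbb R$, let $(P_\alpha)$ be problem $(P)$ with the state constraints $h_i\le\alpha$.

**Theorem 4.3** *Assume H1–H3 and $r=0$.*

*(a) For almost every $\alpha\in\mathbb R$, every strong local minimizer of $(P_\alpha)$ is a normal extremal, and its set $\Sigma^{(2n)}$ is finite.*

*(b) If $\Omega=\mathbb R^m$, every strong local minimizer of $(P)$ that satisfies $CQ^+$ has $\Sigma^{(2n+1)}\subset\{0\}$. The initial state may lie on the boundary.*

**Remark 4.4** *We do not claim that the bound $2n$ is optimal. The conclusions concern the process and not the given measure, which may be arbitrary: consider a state with $\dot x_1=0$, $x_1(0)=0$ and the constraint $x_1\le0$.*

### 4.3 Limits of the results

Smooth data are not enough. If $\dot x=u$, $x_0=0$, $g=0$, $L=u^2$ and $h=x-\phi(t)$ with $\phi\ge0$ smooth, the contact set of the minimizer is the zero set of $\phi$.

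Normality cannot be dropped either, even for polynomial data.

**Example 4.5** Let $x=(y,\dot y,\ddot y)$, $y^{(3)}=u\in\mathbb R$, $x_0=0$, $g=0$ and $L=u^2-720y$. Impose
$$0\le y\le1-t,\qquad (3y\ddot y-2\dot y^2)^3+18^3y^5=0.$$
Hypotheses H1–H3 hold. Where $y>0$, the equality says that $w=y^{1/3}$ satisfies $\ddot w=-2$. Hence the admissible processes correspond to the closed sets $T\subset[0,1]$ containing $0$ and $1$: one has $y=0$ on $T$, and $y=(t-a)^3(b-t)^3$ on each complementary interval $(a,b)$.

On such an interval, three integrations by parts give $\int u^2=-\int y\,y^{(6)}=720\int y$. All admissible processes therefore have cost zero, and every such $T$ is the contact set of a minimizer with the constraint $y\ge0$. By Theorem 4.2, the minimizers for which $T$ is a Cantor set have no normal multipliers.

Finally, junctions need not accumulate geometrically when the rank condition fails at a single time.

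**Example 4.6** Fix an integer $l\ge1$ and put $\gamma=9l+9$. With $\mathcal D=t^{l+1}\frac d{dt}$, the operator
$$\mathcal P=t^{\gamma}(\mathcal D^2+l^2)t^{-\gamma}=(\mathcal D-\gamma t^l)^2+l^2$$
has polynomial coefficients. Write $\mathcal Py=a_0y+a_1\dot y+a_2\ddot y$, so that $a_2=t^{2l+2}$. Take $x=(y,\dot y,\ddot y)$, $y^{(3)}=u_1$, $x_0=0$, $\Omega=\mathbb R\times[0,\infty)$ and
$$h=\mathcal Py,\qquad L=\tfrac12u_1^2+\tfrac12(u_2-y)^2-Rh,$$
where the constant $R$ and the cost $g$ are chosen below. The process $y=t^\gamma\sin(t^{-l})$, $u_2=\max\{y,0\}$ is admissible, with $h\equiv0$.

For $\lambda=1$ and $d\mu=(R+\rho)\,dt$, conditions (1) and (3) reduce to
$$q_3=u_1,\quad \dot q_3=-q_2+a_2\rho,\quad \dot q_2=-q_1+a_1\rho,\quad \dot q_1=y-u_2+a_0\rho.$$
Eliminating $q$ gives $\mathcal P^*\rho=\psi$, where $\psi=y^{(6)}-y+u_2=O(t^{\gamma-6l-6})$ and $\mathcal P^*=t^{-\gamma-l-1}(\mathcal D^2+l^2)t^{\gamma+l+1}$. Variation of constants yields the solution
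$$\rho(t)=\frac1{l\,t^{\gamma+l+1}}\int_0^t\sin(s^{-l}-t^{-l})\,s^\gamma\psi(s)\,ds .$$
It is $O(t)$ together with its first two derivatives, so $\rho\in C^2[0,1]$.

Choose $R>\max|\rho|$ and $g(x)=-q(1)\cdot x$. The process is then a normal extremal satisfying (4) for a strictly convex problem, so it is the unique minimizer. Its junctions in $(0,1)$ are the times $(k\pi)^{-1/l}$, $k\ge1$. They form a set of box dimension $l/(l+1)$.

## 5 Proof of Main Results

Steps 1–5 prove Theorem 4.2(b), which implies part (a). Steps 6 and 7 prove Theorem 4.3.

Fix $\lambda$, $K$, $W$ and $Q_0$. Enlarging $Q_0$, we may take it to be a finite union of closed balls. For $z\in W$ define
$$E(z)=\{\eta\in[0,K]^r:\ c\le0,\ \eta\cdot c=0\},\qquad F(z)=\{(1,f,-\mathcal H_x):\ \eta\in E(z)\},$$
where all functions are evaluated at $u=U(z,\eta)$. If $r=0$, the set $F(z)$ is a single vector. Put also
$$Y_i(z)=(0,0,\nabla h_i(t,x)),\qquad \pi(t,x,q)=(t,x).$$
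Every extremal considered in Theorem 4.2(b) satisfies, on $(0,1)$,
$$dz=X(t)\,dt+\sum_iY_i(z(t))\,d\mu_i,\qquad X(t)\in F(z(t))\ \text{ a.e.}\tag{6}$$

**Step 1:** We establish a monotonicity property of $F$.

**Lemma 5.1** *(a) The multifunction $F$ is locally bounded, with closed graph and convex values. For $\eta\in E(z)$, the point $U(z,\eta)$ is the unique maximizer of $q\cdot f-\lambda L$ on $\{u\in\Omega:c(t,x,u)\le0\}$. We denote it by $U(z)$.*

*(b) For each closed ball $B\subset W$ there is $C>0$ such that*
$$(q-\hat q)\cdot(v-\hat v)+(x-\hat x)\cdot(w-\hat w)\ge C^{-1}|v-\hat v|^2-C|x-\hat x|^2\tag{7}$$
*whenever $z=(t,x,q)$ and $\hat z=(t,\hat x,\hat q)$ lie in $B$, $(1,v,w)\in F(z)$ and $(1,\hat v,\hat w)\in F(\hat z)$.*

**Proof.** (a) Local boundedness and closedness follow from the continuity of $U(z,\eta)$. Let $\eta\in E(z)$. Where $c\le0$ we have $q\cdot f-\lambda L\le\mathcal H$, with equality at $U(z,\eta)$. This gives the stated characterization of $U(z,\eta)$.

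Consequently, if $E(z)$ is nonempty, it consists of those $\eta\in[0,K]^r$ for which $\eta\cdot c(t,x,U(z))=0$ and the fixed point $U(z)$ maximizes $\mathcal H(z,\eta,\cdot)$. Since $\mathcal H$ is affine in $\eta$, both $E(z)$ and $F(z)$ are convex.

(b) Fix $t$, write $y=(q,\eta)$, and let $H(x,y)=\max_{u\in\Omega}\mathcal H$. This function is convex in $y$. Since the maximizer is continuous, $H$ is differentiable, with $H_x=\mathcal H_x$ and $H_y=(f,-c)$ evaluated at the maximizer. On the product of a slightly larger ball with $[0,K]^r$, the gradient of $H$ has a Lipschitz constant $\Lambda$ independent of $t$.

Suppose first that $H$ is $C^2$. Let $\Delta$ denote the difference between two points, and let bars denote averages over the segment joining them. Then
$$\Delta H_y=\bar H_{yy}\Delta y+\bar H_{yx}\Delta x,\qquad \Delta H_x=\bar H_{xy}\Delta y+\bar H_{xx}\Delta x,$$
and $0\le\bar H_{yy}\le\Lambda I$. The mixed terms cancel in the following expression:
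$$
\begin{aligned}
\Delta y\cdot\Delta H_y-\Delta x\cdot\Delta H_x&=\Delta y\cdot\bar H_{yy}\Delta y-\Delta x\cdot\bar H_{xx}\Delta x\\
&\ge\Lambda^{-1}|\bar H_{yy}\Delta y|^2-\Lambda|\Delta x|^2\\
&\ge(2\Lambda)^{-1}|\Delta H_y|^2-2\Lambda|\Delta x|^2 .
\end{aligned}
$$
By mollification, the resulting inequality holds without the $C^2$ assumption when $\eta,\hat\eta\in(0,K)^r$. By continuity it holds on $[0,K]^r$.

Its left side equals the left side of (7) minus $\Delta\eta\cdot\Delta c$. For $\eta\in E(z)$ and $\hat\eta\in E(\hat z)$ we have $\Delta\eta\cdot\Delta c=-\eta\cdot\hat c-\hat\eta\cdot c\ge0$. Since $|\Delta H_y|\ge|v-\hat v|$, inequality (7) follows. ■

**Step 2:** We construct the manifolds and the vector fields.

Let
$$Q=\{z\in Q_0:\ h(t,x)\le0,\ F(z)\ne\emptyset\}.$$
This set is compact, and it contains $\Gamma$ by (6). On $Q_0\times[0,K]^r$ the map $U$ is bounded, so it is also the unique maximizer over the intersection of $\Omega$ with a large closed ball. By D1, the set $Q$ and the restrictions of $U$ and $F$ to $Q$ are definable.

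For $I\subset\{1,\dots,N\}$, let $\mathcal Y_I(z)=\operatorname{span}\{Y_i(z):i\in I\}$.

**Lemma 5.2** *There are compact definable sets*
$$Q=A_{2n+1}\supset A_{2n}\supset\dots\supset A_0\supset A_{-1}=\emptyset$$
*such that each $A_d\setminus A_{d-1}$ is empty or an analytic $d$-manifold. Each connected component $M$ of such a manifold, called a stratum, has the following properties.*

*(i) The map $U$ is analytic on $M$, and each of the functions $h_i$ and $c_j(t,x,U(z))$ is identically zero or strictly negative on $M$.*

*(ii) The rank of $\pi|_M$ is constant. For every $I$, the dimensions of $\mathcal Y_I(z)$ and of $T_zM+\mathcal Y_I(z)$ are constant on $M$.*

*(iii) The set*
$$D(z)=\Big\{(X,\nu)\in F(z)\times[0,\infty)^N:\ \nu\cdot h(t,x)=0,\ \ X+\sum_i\nu_iY_i(z)\in T_zM\Big\}$$
*is either empty for all $z\in M$, or has an analytic selection $(X_M,\nu_M)$ on $M$.*

**Proof.** Suppose that $A_d$ has been constructed, with dimension at most $d$. If its dimension is less than $d$, put $A_{d-1}=A_d$. Otherwise use D3 to remove a closed set of lower dimension, leaving an analytic $d$-manifold.

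On this manifold, the following maps are definable: $U$, the signs in (i), the integers in (ii), and the indicator function of $\{D\ne\emptyset\}$. By D2 there is also a definable selection of $D$, which we extend by zero where $D$ is empty.

Remove a second relatively closed set of lower dimension so that all these maps become analytic. This does not change the tangent spaces, and the integer-valued maps become locally constant. Let $A_{d-1}$ be the union of the two removed sets. ■

We call a stratum *invariant* if the second alternative in (iii) holds. We then set
$$Z_M=X_M+\sum_i\nu_{M,i}Y_i,\qquad U_M=U|_M .$$
The field $Z_M$ is analytic and tangent to $M$, and its $t$-component is $1$. There are finitely many strata, and they do not depend on the extremal.

Now fix an extremal. We say that it *returns to $M$ at $a+$* if $z_0:=z(a+)\in M$ and there are times $b_k\downarrow a$ and points
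$$z_k\in\{z(b_k-),z(b_k+)\}\cap M.$$
In that case $z_k\to z_0$. Let $J$ be the set of $i$ with $h_i=0$ on $M$. For $i\notin J$, the measure $\mu_i$ vanishes near $a$. By (ii) and the constant rank theorem, $\pi$ maps a neighbourhood $V$ of $z_0$ in $M$ submersively onto an embedded analytic manifold $S$.

**Step 3:** We show that returns produce a vector field. The difficulty is that $\mu((a,b_k))$ may be much larger than $b_k-a$.

**Lemma 5.3** *If the extremal returns to $M$ at $a+$, then $M$ is invariant.*

**Proof.** Put $\ell_k=b_k-a$. Let $m_{ik}$ be $\mu_i((a,b_k))$ or $\mu_i((a,b_k])$, according to the choice of $z_k$. Then $m_{ik}\to0$.

By Lemma 5.1(a), the averages of $X(t)$ over $(a,b_k)$ converge along a subsequence to some $X_0\in F(z_0)$. The vectors $Y_i$ depend only on $(t,x)$, so they vary by $O(\ell_k)$ on $[a,b_k]$. Hence (6) gives
$$z_k-z_0=\ell_kX_0+\sum_{i\in J}m_{ik}Y_i(z_0)+o(\ell_k).\tag{8}$$

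Write $T=T_{z_0}M$ and consider the convex cone
$$\mathcal K=\Big\{\nu\in[0,\infty)^J:\ \sum_{i\in J}\nu_iY_i(z_0)\in T\Big\}.$$
It has an element $\nu^0$ whose support $I$, possibly empty, contains the support of every other element.

We next factor out the directions indexed by $I$. For $(t,x)\in S$, let $\Pi(t,x)$ be the orthogonal projection onto $\{\nabla h_i(t,x):i\in I\}^\perp$. By (ii), $\Pi$ is analytic on $S$. The map
$$\Psi(t,x,q)=(t,x,\Pi(t,x)q)$$
is therefore analytic on $S\times\mathbb R^n$, and the kernel of its differential is $\mathcal Y_I$. By (ii) again, $\Psi|_V$ has constant rank. After shrinking $V$, the set $\Psi(V)$ is an embedded manifold whose tangent space at $\Psi(z_0)$ is $d\Psi(T)$.

Put $z_k'=z_k-\sum_{i\in I}m_{ik}Y_i(z_k)$. For large $k$ we have $z_k'\in S\times\mathbb R^n$ and $\Psi(z_k')=\Psi(z_k)\in\Psi(V)$. By (8),
$$z_k'-z_0=\ell_kX_0+\sum_{i\in J\setminus I}m_{ik}Y_i(z_0)+o(\ell_k).$$
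Divide by $\ell_k+\sum_{i\in J\setminus I}m_{ik}$ and pass to a subsequence. The limit has the form
$$\theta X_0+\sum_{i\in J\setminus I}\nu_iY_i(z_0),\qquad \theta,\nu_i\ge0,\quad\theta+\sum_{i\in J\setminus I}\nu_i=1.$$
This vector is tangent to $S\times\mathbb R^n$, and $d\Psi$ maps it into $d\Psi(T)$. It therefore belongs to $T+\mathcal Y_I(z_0)$. So there are real numbers $\nu_i$, $i\in I$, such that
$$\theta X_0+\sum_{i\in J}\nu_iY_i(z_0)\in T.$$
Adding a large multiple of $\nu^0$ to $\nu$, we may assume that $\nu\ge0$.

If $\theta=0$, then $\nu\in\mathcal K$ has a positive component outside $I$, contrary to the choice of $I$. Thus $\theta>0$. Extending $\nu$ by zero outside $J$, we obtain $(X_0,\nu/\theta)\in D(z_0)$. By (iii), $M$ is invariant. ■

**Step 4:** We show that the process follows this vector field.

**Lemma 5.4** *If the extremal returns to $M$ at $a+$, then (5) holds on some interval $(a,a+\epsilon)$, where $\hat z$ is the integral curve of $Z_M$ through $z(a+)$.*

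**Proof.** Let $\varphi$ be the local flow of $Z_M$. Choose an analytic local section $\sigma:S\to V$ of $\pi$ with $\sigma(\pi z_0)=z_0$. Since $Z_M$ has $t$-component $1$, the slice $S_a=\{y:(a,y)\in S\}$ is a manifold. For the same reason, the map
$$(t,y)\longmapsto\pi\,\varphi_{t-a}(\sigma(a,y))$$
is a local diffeomorphism from $\mathbb R\times S_a$ to $S$ at $(a,\bar x(a))$.

The points $\pi z_k=(b_k,\bar x(b_k))$ lie in $S$ and tend to $\pi z_0$. Hence there are $y_k\to\bar x(a)$ in $S_a$ such that the integral curve
$$\hat z(t)=(t,\hat x(t),\hat q(t))=\varphi_{t-a}(\sigma(a,y_k))$$
satisfies $\hat x(b_k)=\bar x(b_k)$.

Fix a large $k$ and write $b=b_k$, $\xi=\bar x-\hat x$ and $\zeta=q-\hat q$. On $(a,b)$, both $z$ and $\hat z$ stay in a fixed small ball about $z_0$. The constants below are independent of $k$. Since $\sigma$ is locally Lipschitz,
$$\xi(b)=0,\qquad|\zeta(a+)|\le C|\xi(a)|.\tag{9}$$

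Write $X(t)=(1,v,w)$ and $X_M(\hat z(t))=(1,\hat v,\hat w)$, so that $\dot\xi=v-\hat v$. The function $\xi$ is Lipschitz and $\zeta$ has bounded variation. Integration by parts gives
$$
\begin{aligned}
-\zeta(a+)\cdot\xi(a)={}&\int_a^b\big[\zeta\cdot(v-\hat v)+\xi\cdot(w-\hat w)\big]\,dt\\
&+\sum_{i\in J}\int_{(a,b)}\xi\cdot\nabla h_i(t,\bar x)\,d\mu_i-\sum_{i\in J}\int_a^b\xi\cdot\nabla h_i(t,\hat x)\,\nu_{M,i}(\hat z)\,dt.
\end{aligned}\tag{10}
$$

For $i\in J$ we have $h_i(t,\hat x)=0$ and $h_i(t,\bar x)\le0$, with equality on the support of $\mu_i$. Taylor's formula gives
$$\xi\cdot\nabla h_i(t,\bar x)\ge-C|\xi|^2\ \text{ on }\operatorname{supp}\mu_i,\qquad \xi\cdot\nabla h_i(t,\hat x)\le C|\xi|^2 .$$
The measures $\mu_i$ are finite, and the functions $\nu_{M,i}$ are nonnegative and locally bounded. So the second line of (10) is at least $-C\max_{[a,b]}|\xi|^2$.

Combining this with (7) and (9), we obtain
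$$\int_a^b|\dot\xi|^2\,dt\le C\max_{[a,b]}|\xi|^2\le C(b-a)\int_a^b|\dot\xi|^2\,dt .$$
For large $k$ this forces $\xi\equiv0$. In particular $y_k=\bar x(a)$, so $\hat z$ starts at $z_0$.

It remains to compare the controls. For almost every $t\in(a,b)$, the values $\bar u(t)=U(z(t))$ and $\hat u=U(\hat z(t))$ satisfy the same constraints and give the same velocity. Since $\hat u$ maximizes $\hat q\cdot f-\lambda L$, we have $\lambda L(t,\bar x,\hat u)\le\lambda L(t,\bar x,\bar u)$. Hence $\hat u$ also maximizes $q\cdot f-\lambda L$, and $\hat u=\bar u(t)$ by Lemma 5.1(a). ■

Lemmas 5.3 and 5.4 also hold to the left of a time $a$, with $z(a-)$ in place of $z(a+)$. Indeed, the substitution $(t,x,q)\mapsto(1-t,x,-q)$ gives a regular extremal of the time-reversed system, again with nonnegative measures. It preserves properties (i)–(iii) and reverses the fields $Z_M$.

**Step 5:** We count the levels of accumulation.

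Let $\Sigma_*$ consist of $0$, $1$ and all times that have no neighbourhood on which (5) holds for an integral curve of some $Z_M$. This set is compact, and it contains $\Sigma$ by property (i). Put
$$d(z)=\min\{d:z\in A_d\},\qquad e(t)=\min\{d(z(t-)),d(z(t+))\},$$
using only the available limit at $t=0$ and $t=1$.

*Claim.* For every $t\in[0,1]$, all $s\in\Sigma_*\setminus\{t\}$ sufficiently close to $t$ satisfy $e(s)>e(t)$.

Suppose not. By symmetry we may assume that there are $b_k\in\Sigma_*$ decreasing strictly to $t$, with $e(b_k)\le e(t)\le d:=d(z(t+))$. For each $k$, one of the points $z(b_k\pm)$ lies in $A_d$, and these points converge to $z(t+)$. The stratum $M$ containing $z(t+)$ is relatively open in $A_d$. Hence the extremal returns to $M$ at $t+$. By Lemma 5.4, some interval $(t,t+\epsilon)$ misses $\Sigma_*$. This contradiction proves the claim.

Next, let $t\in(0,1)$ satisfy $e(t)=2n+1$. Then $z(t+)$ lies in an open stratum $M$. Each $h_i$ active at $t$ vanishes on $M$, so its gradient is zero there, and $q$ is continuous at $t$. The extremal therefore stays in $M$ near $t$. Applying Lemma 5.4 on both sides gives $t\notin\Sigma_*$.

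Thus $e\le2n$ on $\Sigma_*\cap(0,1)$. By the claim and induction,
$$e\le2n-j\quad\text{on }\Sigma_*^{(j)},\qquad j\ge1.$$
Every time in $\Sigma_*^{(2n)}$ is therefore the first coordinate of a point of the finite set $A_0$. This proves Theorem 4.2. ■

**Step 6:** We prove Theorem 4.3(a).

Here and in Step 7 we apply the MP after intersecting $\Omega$ with a closed ball that contains the values of $\bar u$ in its interior. By H3, the function $\mathcal H$ is concave in $u$, so (3) then holds on all of $\Omega$.

Let $\{O_j\}$ be a countable base of open sets of $C([0,1];\mathbb R^n)$. Let $V_j(\alpha)\in[-\infty,\infty]$ be the infimum of the cost of $(P_\alpha)$ over processes with $x\in O_j$. Each $V_j$ is nonincreasing. Hence, for all $\alpha$ outside a single null set, every $V_j$ that is finite at $\alpha$ is finite near $\alpha$ and differentiable there.

Take such an $\alpha$ and a strong local minimizer $(\bar x,\bar u)$ of $(P_\alpha)$. Its cost equals $V_j(\alpha)$ for some $O_j\ni\bar x$. There is $R>0$ such that $V_j(y)\ge V_j(\alpha)-R(y-\alpha)$ for all $y\ge\alpha$ close to $\alpha$.

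Add a scalar state $y$, add $Ry(1)$ to the cost, and impose
$$\dot y=0,\qquad y(0)\ge\alpha,\qquad h_i(t,x)-y\le0 .$$
Then $(\bar x,y\equiv\alpha,\bar u)$ is a strong local minimizer of the new problem. In the MP, the costate $p_y$ is constant, and the transversality conditions give
$$p_y\le0,\qquad \sum_i\mu_i([0,1])=p_y+\lambda R .$$
If $\lambda=0$, then $\mu=0$ and $p_y=0$. Conditions (1) and (4) then give $p=0$, which contradicts nontriviality. So $(\bar x,\bar u)$ is a normal extremal of $(P_\alpha)$, and Remark 2.4 and Theorem 4.2 apply. ■

**Step 7:** We prove Theorem 4.3(b). We show that the minimizer is a normal extremal on $[s,1]$ for every small $s>0$.

Write $\beta_i(t)=\beta_i(t,\bar x(t))$. By $CQ^+$, a partition of unity and compactness, there are a continuous function $v$ and $\delta>0$ such that $\beta_i\cdot v\le-\delta$ within distance $\delta$ of the contact set of $h_i$.

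For $\omega>0$, let $x_\theta$ be the trajectory from $x_0$ with control $\bar u+\theta e^{\omega t}v$. Put
$$\xi=\partial_\theta x_\theta|_{\theta=0},\qquad y_i(t)=\nabla h_i(t,\bar x(t))\cdot\xi(t).$$
Gronwall's inequality gives $|\xi(t)|\le Ce^{\omega t}/\omega$. By the definition of the index,
$$y_i(t)=\int_0^t\frac{(t-\tau)^{k_i}}{k_i!}\,e^{\omega\tau}\big[\beta_i(\tau)\cdot v(\tau)+O(1/\omega)\big]\,d\tau .$$

For large $\omega$, we have $y_i(t)<0$ at every contact time $t>0$ of $h_i$. Indeed, if $t\le\delta$ the integrand is negative. If $t>\delta$, then
$$e^{-\omega t}y_i(t)\le-\frac\delta2\int_0^\delta\frac{\tau^{k_i}}{k_i!}e^{-\omega\tau}\,d\tau+Ce^{-\omega\delta}<0.$$
Fix such an $\omega$.

Suppose that $h_i(0,x_0)=0$ and $0\le\theta\le1$. The function $h_i(t,x_\theta)-h_i(t,\bar x)$ vanishes at $t=0$ together with its first $k_i$ derivatives. Its next derivative is $\theta\,[e^{\omega t}\beta_i\cdot v+O(t)]$, which is nonpositive for small $t$. The remaining constraints are inactive near $t=0$. Hence, for every small $s>0$, all these trajectories $x_\theta$ satisfy the constraints on $[0,s]$.

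Consider the problem on $[s,1]$ with an additional constant state $\theta$ and the initial set $\{(x_\theta(s),\theta):0\le\theta\le1\}$. Take as initial cost the running cost of the corresponding process on $[0,s]$. The restriction of $(\bar x,\bar u)$, with $\theta=0$, is a strong local minimizer of this problem.

Apply the MP and suppose that $\lambda=0$. Then $q(1)=0$, the costate of $\theta$ vanishes, $p(s)\cdot\xi(s)\le0$, and $f_u^{\mathsf T}q=0$ a.e. Integrating $d(q\cdot\xi)$ gives
$$\sum_i\int_{[s,1]}y_i\,d\mu_i=-p(s)\cdot\xi(s)\ge0 .$$
Since $y_i<0$ on the support of $\mu_i$, we get $\mu=0$ and then $p=0$. This contradicts nontriviality, so $\lambda>0$.

Theorem 4.2, applied on $[s,1]$, shows that $\Sigma^{(2n)}\cap(s,1]$ is finite. As $s$ is arbitrarily small, $\Sigma^{(2n+1)}\subset\{0\}$. ■
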